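\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rinv}{R^{\mathrm{inv}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Tight Settling-Time Bounds for Consensus with Partial State Access under Unknown Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $N$ fully actuated agents with states in $\RR^n$ can agree exactly when they see only an $l$-dimensional output of each neighbor, through unknown delays that vary arbitrarily in $[0,d]$. All continuous causal protocols are admitted, provided that distinct unanimous initial states lead to distinct agreed states and that the agreed state is not a space-filling function of the initial states. On every digraph with a spanning tree, the infimum of the settling times is $dR^*$, where the integer $R^*$ is given by a path-packing condition. It is approached by linear protocols with memory and a common clock in which each coordinate has its own leader. These can be $N$ times faster than any protocol with a single leader. The number $R^*$ is NP-hard to compute, but it lies within $N-2$ of an explicit expression. If zero consensus error must also be invariant, as stability requires, the optimal time is found exactly for smooth protocols and within a factor of two for continuous ones. The smooth optimum can be approached with an arbitrarily small $L_2$ gain from disturbances to the consensus error.
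\end{abstract}

\section{Introduction}
Consensus is a basic step in the coordination of robots, vehicles and sensors. When a later task has to wait for it, the agents should agree exactly and by a known time. Finite-time protocols are designed for this purpose \cite{wang}. Two features of real networks work against them. Signals arrive after unknown and changing delays, and an agent often sees only a part of the state of a neighbor.

Sharifi \cite{sharifi} brings these features together. In that work, nonlinear fully actuated agents know only an upper bound $d$ on the delays, may receive only an output $Cx_j$ from a neighbor $j$, and must bring the synchronous errors $x_i(t)-x_j(t)$ to zero. Delay-dependent upper bounds on the settling time are stated, and leaderless, leader-follower and $H_\infty$ versions are discussed. However, no lower bound is given, so the price of partial access is not identified. We adopt this setting and ask for the smallest settling time that a protocol can guarantee. No theorem of \cite{sharifi} is used. Its proofs rely on a finite-time Razumikhin lemma that was shown to be incorrect in \cite{efimov}.

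Exact agreement in finitely many steps is obtained by linear iterations in \cite{sundaram}, and in the presence of delays in \cite{charalambous}. Lower bounds related to the diameter of the graph are studied in \cite{hendrickx,rossi}. In these works an agent can send its whole state at once. Agents that receive only linear functions of the neighboring states are considered in \cite{zhu}, where the goal is asymptotic consensus.

The closest results come from network coding \cite{ahlswede,koetter}. Cuts in a time-expanded graph characterize the exchange of data whose holders are prescribed \cite{courtade} and, in recent work, the completion time of a broadcast from one source \cite{emdin}. For real-valued messages, rank bounds for the computation of a prescribed smooth function go back to \cite{abelson}. In the consensus problem, however, neither the sources nor the function are prescribed. A protocol may agree on a nonlinear and nonsmooth function of all initial states, and a lower bound has to cover all these choices. A similar freedom occurs in the generation of common randomness \cite{venkatesan}, where asymptotic rates over finite alphabets are determined.

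This paper makes three contributions. All of them concern continuous causal protocols that keep distinct unanimous initial states distinct, under arbitrarily varying delays in $[0,d]$.
1) The optimal settling time is determined on every digraph with a spanning tree, among protocols whose agreed state is not space-filling (Theorem \ref{main}). The main step is a degree argument which shows that nothing is faster than assigning each coordinate to one agent and distributing the assigned values.
2) The optimum is estimated within $(N-2)d$ by an explicit graph parameter (Theorem \ref{explicit}). It is also compared with the leader-follower optimum (Theorem \ref{leader}), which can be $N$ times larger.
3) For protocols that keep a zero consensus error at zero, the optimum is determined exactly in the smooth case and within a factor of two in general (Theorem \ref{stable}). Disturbance attenuation costs no further time (Theorem \ref{robust}).

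The lower bounds use sample-and-hold delays, so they do not apply if the delays are known to be constant. The matching protocols use memory, a common clock, knowledge of the graph and inputs of unrestricted size.

Section \ref{pre} contains the notation, the auxiliary lemmas and the model. The optimal settling time is derived in Section \ref{opt}, and stability and robustness are treated in Section \ref{stab}. Section \ref{ex} gives examples and Section \ref{conc} concludes.

\section{Preliminaries}\label{pre}
\subsection{Communication Graph}
Let $G=(V,E)$ be a digraph without self loops on $V=\{1,\dots,N\}$, $N\ge2$. If $(j,i)\in E$, we say that $i$ \emph{hears} $j$. Throughout, $G$ has a directed spanning tree. Hence its radius
\[
\rho=\min_i\max_k\dist(i,k)
\]
is finite, where $\dist(i,k)$ is the length of a shortest path from $i$ to $k$. For $W\subseteq V$, let $\partial W$ be the set of agents outside $W$ that are heard by some agent in $W$. Put
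\begin{equation}\label{sigma}
\sigma=\min_{\mathcal P}\frac{\sum_{W\in\mathcal P}|\partial W|}{|\mathcal P|-1},
\end{equation}
where $\mathcal P$ ranges over the families of at least two disjoint nonempty subsets of $V$. The spanning tree gives $\sigma>0$.

The \emph{time-expanded graph} with $R$ rounds has \emph{memory nodes} $(i,r)$, $0\le r\le R$, and \emph{transmitters} $[i,r]$, $1\le r\le R$. Its arcs are
\[
(i,r-1)\to(i,r),\qquad (i,r-1)\to[i,r],\qquad [i,r]\to(j,r)\quad\text{if $j$ hears $i$}.
\]

\subsection{Lemmas and Definitions}
In this subsection, each transmitter $[i,r]$ has an integer capacity $c_r\ge0$, and $B_1,\dots,B_n$ are sets of memory nodes, called \emph{sources}.

\begin{definition}
The sources are \emph{deliverable} if, for each agent $k$ separately, there are $n$ paths to $(k,R)$, the $s$th starting in $B_s$, such that at most $c_r$ of them pass through any transmitter $[i,r]$.
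\end{definition}

\begin{lemma}\label{cut}
The sources fail to be deliverable if and only if there are an agent $k$, a set $J\subseteq\{1,\dots,n\}$ and a set $U$ of transmitters of total capacity less than $|J|$, such that $U$ meets every path from $\bigcup_{s\in J}B_s$ to $(k,R)$.
\end{lemma}
\begin{proof}
Join a new source node to $n$ auxiliary nodes by arcs of capacity one, and join the $s$th auxiliary node to all of $B_s$. The claim is the integral max-flow min-cut theorem for this network.
\end{proof}

\begin{lemma}[\cite{lloyd}]\label{degree}
Let $Q\subset\RR^n$ be a closed cube with boundary $\partial Q$, let $h:Q\to\RR^n$ be continuous, and let $a\notin h(\partial Q)$. The Brouwer degree $\deg(h,Q,a)$ has the following properties.
\begin{enumerate}
\item It is zero if $a\notin h(Q)$. It is $\pm1$ if $h$ is injective and $a\in h(Q)$.
\item It equals $\deg(h',Q,a')$ if $h'$ is continuous and $\max_Q\|h-h'\|+\|a-a'\|<\dist(a,h(\partial Q))$.
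\item It is additive over a subdivision of $Q$ into cubes, if $a$ avoids the images of their boundaries.
\end{enumerate}
Moreover, a continuous injection $\RR^n\to\RR^n$ has an open image, and there is no continuous injection $\RR^n\to\RR^m$ with $m<n$.
\end{lemma}

A continuous map $\RR^n\to\RR^n$ is called \emph{essential} if it has nonzero degree on some cube at some point.

A \emph{code} processes a vector $\theta\in\RR^n$ as follows. The node $(i,r)$ knows each symbol $\theta_s$ such that $(i,r')\in B_s$ for some $r'\le r$. It also knows the messages of the transmitters $[j,r']$ such that $i$ hears $j$ and $r'\le r$. The message of $[i,r]$ lies in $\RR^{c_r}$ and is a function of what $(i,r-1)$ knows. The output $h_k(\theta)\in\RR^n$ of agent $k$ is a function of what $(k,R)$ knows. All these functions are continuous and are defined for all real arguments.

Part (a) of the next lemma is the multicast theorem of network coding \cite{ahlswede}, with the proof of \cite{koetter}.

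\begin{lemma}\label{code}
(a) If the sources are deliverable, there is a linear code with $h_k(\theta)=\theta$ for all $k$.

(b) If there is a code in which every $h_k$ is essential, the sources are deliverable.
\end{lemma}
\begin{proof}
(a) Take linear transmitters and regard their coefficients as variables. Then $(k,R)$ knows a vector $M_k\theta$, where the entries of $M_k$ are polynomials in these variables. Given the $n$ paths to $(k,R)$, let each transmitter copy the symbols whose paths pass through it. For this choice $M_k$ has rank $n$, so $\det(M_k^\top M_k)$ is a nonzero polynomial. Choose coefficients at which the product of these $N$ polynomials is nonzero. Every agent can then solve for $\theta$.

(b) Suppose that $k,J,U$ are as in Lemma \ref{cut}. Run the code with the messages of $U$ replaced by free variables. The output of $k$ then does not depend on the symbols $\theta_s$, $s\in J$, because all their paths to $(k,R)$ meet $U$. Substituting the true messages of $U$ restores the original execution. Hence $h_k=\Psi\circ\mu$, where $\mu(\theta)\in\RR^m$ lists the symbols outside $J$ and the messages of $U$. Both maps are continuous, and $m<n$.

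Let $Q$ be a cube and let $a\notin h_k(\partial Q)$. Approximate $\Psi$ uniformly on $\mu(Q)$ by a polynomial map $\Psi'$. The set $\Psi'(\RR^m)$ has measure zero, so it misses points arbitrarily close to $a$. Lemma \ref{degree} gives $\deg(h_k,Q,a)=0$. Thus $h_k$ is not essential.
\end{proof}

\subsection{Model Description}
The agents and their partial access are those of \cite{sharifi}:
\begin{equation}\label{sys}
\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i,\qquad y_i=Cx_i,\qquad x_i(0)=\xi_i,
\end{equation}
with $x_i,u_i\in\RR^n$ and $y_i\in\RR^l$, $1\le l\le n$. Agent $i$ measures its own state. From each agent $j$ that it hears, it receives
\[
z_{ij}(t)=y_j(t-\tau_{ij}(t)).
\]
We write $z_i$ for the list of these signals, $\xi_i^s$ for the $s$th coordinate of $\xi_i$, and
\[
b=\lceil n/l\rceil .
\]
The consensus error is $e=(M\otimes I_n)X$, where $X$ stacks the states and $M\in\RR^{(N-1)\times N}$ has kernel $\operatorname{span}\{\mathbf 1\}$. An initial state $\xi=(v,\dots,v)$ is called \emph{unanimous}.

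\begin{assumption}\label{a1}
The functions $f_i,\varphi_i$ are locally Lipschitz and known to agent $i$. The matrices $\varphi_i(x_i)$ are invertible, and $C$ has rank $l$.
\end{assumption}

\begin{assumption}\label{a2}
The delays are unknown measurable functions with values in $[0,d]$, where $d>0$ is known. Transmission starts at time zero, that is, $y_j(t)=0$ for $t<0$.
\end{assumption}

Both assumptions hold in the rest of the paper. By Assumption \ref{a1}, an agent can realize any piecewise smooth motion. A controller is therefore described by the motion that it produces.

\begin{definition}
A \emph{protocol} gives each agent a map from $\xi_i$ and a locally bounded measurable signal $z_i$ to a continuous trajectory $x_i$ with $x_i(0)=\xi_i$. For each $t$, the value $x_i(t)$ depends only on $\xi_i$ and $z_i|_{[0,t]}$. It is continuous under convergence of $\xi_i$ and bounded almost everywhere convergence of $z_i$.
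\end{definition}

The maps may be nonlinear, time-varying and different for different agents, and they may have unlimited memory. If the delays $\tau=(\tau_{ij})$ are bounded away from zero, the method of steps gives a unique closed-loop solution.

\begin{definition}\label{settle}
A protocol \emph{settles at time $T$} if the following conditions hold.
\begin{enumerate}
\item For all initial states and delays, every solution satisfies $e(t)=0$ for $t\ge T$.
\item For all delays $\tau$ bounded away from zero, the agreed state $F_\tau(\xi)=x_1(T)$ is injective on the unanimous states.
\end{enumerate}
A map $F:\RR^{nN}\to\RR^n$ is \emph{tame} if the image of every axis-parallel cube of dimension $n-1$ has empty interior. The protocol is tame if the maps $F_\tau$ are tame.
\end{definition}

\begin{remark}
Without the second condition, the agents could all move to the origin in an arbitrarily short time and never communicate. Tameness excludes only space-filling behavior of the agreed state. It holds if $F$ is locally Lipschitz, or locally H\"older with exponent greater than $1-1/n$, since the images then have Hausdorff dimension less than $n$. It also holds if $F$ is semialgebraic, which covers maxima, minima and signed rational powers.
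\end{remark}

\section{Optimal Settling Time}\label{opt}
In this section, the problem is first reduced to one about communication rounds. The leaderless and leader-follower optima are then determined.

\subsection{Reduction to Rounds}
In an \emph{$R$-round algorithm}, agent $i$ broadcasts a message $m_i^r\in\RR^l$ in each round $r=1,\dots,R$ and finally outputs a vector in $\RR^n$. Each message and each output is a continuous function of $\xi_i$ and of the messages heard earlier. The algorithm \emph{computes} $F$ if all outputs equal $F(\xi)$.

The next lemma uses two known ideas. Sampling is a special time-varying delay \cite{fridman}, and an agent can communicate through its motion \cite{wong}.

\begin{lemma}\label{rounds}
(a) Let a protocol settle at time $T$, and let $R=\lfloor T/d\rfloor$. For some delays $\tau$ bounded away from zero, $F_\tau$ is computed by an $R$-round algorithm whose messages are the outputs $y_i$ at common sampling instants.

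(b) Let a linear $R$-round algorithm compute $F$, with $F(v,\dots,v)=v$. For every $\varepsilon>0$ there is a protocol such that $x_i(t)=F(\xi)$ for all agents, all delays and all $t\ge Rd+\varepsilon$.
\end{lemma}
\begin{proof}
(a) Choose $0<\eta<d/2$ such that $\Delta=d-\eta$ satisfies $T<(R+1)\Delta$. On every link take
\[
\tau(t)=t-\Delta\lfloor t/\Delta\rfloor+\eta\in[\eta,d).
\]
During $[r\Delta,(r+1)\Delta)$, a link from $j$ delivers the constant $m_j^r=y_j(r\Delta-\eta)$, and $m_j^0=0$. By causality and continuity, $m_i^r$ is a continuous function of $\xi_i$ and of the messages of rounds $1,\dots,r-1$ heard by $i$. In the same way, $x_i(T)$ is a continuous function of $\xi_i$ and of the messages of rounds $1,\dots,R$ heard by $i$.

(b) Put $\delta=\varepsilon/(2R+1)$ and $H=d+2\delta$, and let $C^+$ be a right inverse of $C$. Round $r$ occupies $[(r-1)H,rH]$. In its first $\delta$ time units, agent $i$ moves with constant velocity to $C^+m_i^r$, and it then rests. For $t\in[rH-\delta,rH]$ we have
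\[
(r-1)H+\delta\le t-\tau_{ij}(t)\le rH,
\]
so $z_{ij}(t)=m_j^r$ whatever the delay is. Agent $i$ reads this message by averaging $z_{ij}$ over that interval. After round $R$ it moves to its output in time $\delta$ and stays there. The total time is $RH+\delta=Rd+\varepsilon$. The motion in each round depends only on earlier rounds, so the solution exists and is unique for all delays.
\end{proof}

\subsection{Leaderless Finite-Time Consensus}
An \emph{ownership} is a map $o:\{1,\dots,n\}\to V$, which assigns each coordinate to one agent.

\begin{definition}\label{Rstar}
$R^*$ is the least $R$ for which there is an ownership $o$ such that the sources $B_s=\{(o(s),0)\}$ are deliverable with capacities $c_r=l$.
\end{definition}

It is finite, because a root of a spanning tree can own all coordinates. The following lemma extracts an ownership from an arbitrary tame agreed state. The staircase in its proof is a cubical form of the diagonal approximation used in algebraic topology.

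\begin{lemma}\label{stair}
Let $F:\RR^{nN}\to\RR^n$ be continuous, tame and injective on the unanimous states. There are an ownership $o$ and an affine map $\theta\mapsto\xi(\theta)$, in which $\theta_s$ affects only the coordinate $\xi_{o(s)}^s$, such that $\theta\mapsto F(\xi(\theta))$ is essential.
\end{lemma}
\begin{proof}
Let $Q=[0,1]^n$ and $\Phi(v)=F(v,\dots,v)$. Let $a_0$ be the image of the center of $Q$, and put $\beta=\frac13\dist(a_0,\Phi(\partial Q))$. Since $\Phi$ is injective, $\beta>0$ and $\deg(\Phi,Q,a_0)=\pm1$.

Divide $[0,1]$ into $LN$ equal intervals, where $L$ is a positive integer. Let $\gamma_i$ be the continuous function with $\gamma_i(0)=0$ whose slope is $N$ on the intervals with index congruent to $i$ modulo $N$, and zero on the others. Then $|\gamma_i(u)-u|\le1/L$, and exactly one $\gamma_i$ varies on each interval. For $\theta\in Q$, let $\Gamma(\theta)$ be the initial state with
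\[
\xi_i^s=\gamma_i(\theta_s).
\]
By uniform continuity, $\|F\circ\Gamma-\Phi\|<\beta$ on $Q$ when $L$ is large.

The intervals divide $Q$ into $(LN)^n$ small cubes. On each of them $\Gamma$ is affine, and $\theta_s$ affects only the $s$th coordinate of one agent. In particular, $\Gamma$ maps each facet of a small cube onto an axis-parallel cube of dimension $n-1$. By tameness, the images of these facets under $F\circ\Gamma$ are compact sets with empty interior. There are finitely many, so some point $a$ with $\|a-a_0\|<\beta$ avoids them all.

Lemma \ref{degree} now gives $\deg(F\circ\Gamma,Q,a)=\pm1$. By additivity, the degree on one of the small cubes is nonzero. Take for $\xi(\theta)$ the affine map that agrees with $\Gamma$ on that cube.
\end{proof}

\begin{theorem}\label{main}
Every tame protocol that settles at time $T$ satisfies
\[
T\ge dR^*.
\]
Conversely, for every $\varepsilon>0$ there is a linear, hence tame, protocol that settles at time $dR^*+\varepsilon$. For all delays its agreed state is $(\xi_{o(1)}^1,\dots,\xi_{o(n)}^n)$, where $o$ is a fixed ownership.
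\end{theorem}
\begin{proof}
Let $R=\lfloor T/d\rfloor$. Take the algorithm of Lemma \ref{rounds}(a), and apply Lemma \ref{stair} to $F_\tau$. On the initial states $\xi(\theta)$, the algorithm is a code with sources $\{(o(s),0)\}$ and capacities $l$. Every agent has the essential output $F_\tau(\xi(\theta))$. By Lemma \ref{code}(b), the sources are deliverable. Hence $R\ge R^*$.

For the converse, take $o$ as in Definition \ref{Rstar} and put $\theta_s=\xi_{o(s)}^s$. Lemma \ref{code}(a) gives a linear $R^*$-round algorithm that computes $\theta$. On a unanimous state we have $\theta=v$, so Lemma \ref{rounds}(b) applies.
\end{proof}

\begin{remark}\label{np}
Deciding whether $R^*\le2$ is NP-hard, even for $l=1$. To see this, let $\mathcal H$ be an undirected graph with at least one edge. Create agents $w,w'$ for each vertex $w$ and agents $g',g''$ for each edge $g$, with the following links.
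\begin{itemize}
\item The agents $w$ hear each other.
\item Agent $w'$ hears $w$ and the primed agents of all other vertices.
\item Agent $g'$ hears the two endpoints of $g$ and all the agents $w'$.
\item Agent $g''$ hears $g'$ and the agents $w'$ with $w\notin g$.
\end{itemize}
Only unprimed agents reach everyone, so only they can be owners. Their distance to each $g''$ is two, so with $R=2$ each owns at most one coordinate. The endpoints of $g$ cannot both be owners, since both paths to $(g'',2)$ would use $[g',2]$. Conversely, suppose that the owners are distinct and nonadjacent. They transmit in round one, and the agents $w'$ and $g'$ repeat in round two. This reaches every agent. Thus $R^*\le2$ if and only if $\mathcal H$ has an independent set of size $n$.
\end{remark}

Although the exact value is hard to find, the parameter \eqref{sigma} determines it up to a term independent of $n$ and $l$. The argument with tight sets below is a standard one for supermodular functions \cite{frank}.

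\begin{theorem}\label{explicit}
Let $q=\lceil n/(l\sigma)\rceil$. Then
\[
q\le R^*\le q+N-2 .
\]
\end{theorem}
\begin{proof}
For numbers $n_1,\dots,n_N$, write $n(W)=\sum_{i\in W}n_i$.

For the lower bound, let $n_i$ count the coordinates of agent $i$ in an optimal ownership. A path from an owner outside $W$ to an agent in $W$ uses a transmitter of an agent in $\partial W$. Hence $n-n(W)\le lR^*|\partial W|$ for nonempty $W$. Summing over a minimizing family in \eqref{sigma} gives $n\le lR^*\sigma$.

For the upper bound, we first choose the owners. Put $g(W)=n-lq|\partial W|$. The function $|\partial W|=|W\cup\partial W|-|W|$ is submodular, so $g$ is supermodular. Let $(n_i)$ be a coordinatewise minimal vector of nonnegative integers with
\begin{equation}\label{cover}
n(W)\ge g(W)\qquad\text{for all nonempty }W\subseteq V .
\end{equation}
Call $W$ tight if equality holds. By minimality, every $i$ with $n_i>0$ lies in a tight set. By supermodularity, the union of two intersecting tight sets is tight. The maximal tight sets therefore form a disjoint family $\mathcal P$, and
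\[
n(V)=\sum_{W\in\mathcal P}g(W)\le|\mathcal P|\,n-lq\sigma(|\mathcal P|-1)\le n .
\]
Since $g(V)=n$, we have $n(V)=n$. Let agent $i$ own $n_i$ coordinates.

Fix an agent $k$. We claim that $G$ carries an integral flow of $n_i$ units from each $i$ to $k$, in which every agent other than $k$ sends at most $lq$ units. Given $U\subseteq V\setminus\{k\}$, let $W$ be the set of agents with a path to $k$ that avoids $U$. Then $\partial W\subseteq U$, so \eqref{cover} gives $lq|U|+n(W)\ge n$. Thus every cut has capacity at least $n$, and the flow exists. After cycles are removed, its support is acyclic. Number the agents other than $k$ by $\nu(i)=1,\dots,N-1$ in a topological order of this support.

We use the Baum--Trotter theorem \cite[Theorem 19.4]{schrijver}. It states that if $P=\{u\ge0:Au\le c\}$, with $A$ totally unimodular and $c$ integral, then every integral point of $qP$ is a sum of $q$ integral points of $P$. It applies to flows with free supplies, once each agent is split into two nodes joined by an arc of capacity $l$. Our flow is therefore a sum of $q$ integral flows to $k$, in each of which every agent sends at most $l$ units.

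Decompose these flows into paths. Let a path of the $j$th flow leave agent $i$ through the transmitter $[i,\nu(i)+j-1]$. The rounds increase along each path and do not exceed $q+N-2$. Each transmitter serves only one of the flows, so it carries at most $l$ paths. Hence the sources are deliverable in $q+N-2$ rounds.
\end{proof}

\subsection{Leader-Follower Finite-Time Consensus}
Agent $i$ is the \emph{leader} if the agreed state is always $\xi_i$. Let $R_i$ be the least $R$ for which $B_1=\dots=B_n=\{(i,0)\}$ are deliverable with capacities $l$. The next result is the counterpart, for continuous real signals and unknown delays, of the broadcast formula in \cite{emdin}.

\begin{theorem}\label{leader}
Let $i$ be a root of a spanning tree. The infimum of the settling times of the protocols with leader $i$ is $dR_i$.
\end{theorem}
\begin{proof}
In the algorithm of Lemma \ref{rounds}(a), put $\theta=\xi_i$ and fix the other initial states. Every output is the identity map, which is essential. Lemma \ref{code}(b) gives the lower bound. Lemmas \ref{code}(a) and \ref{rounds}(b) give the upper bound.
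\end{proof}

\begin{remark}
The same lower bound holds for a weighted average $\sum_jw_j\xi_j$ with $w_i\ne0$, since it is an injective function of $\xi_i$. No weighted average is therefore faster than the best single leader.
\end{remark}

\section{Stable and Robust Finite-Time Consensus}\label{stab}
The protocol of Theorem \ref{main} may separate agents that start in agreement, because they display different messages. This is excluded by Lyapunov stability of $e=0$, and also by an $H_\infty$ inequality for the zero-state response, as required in \cite{sharifi}. This section finds the cost of excluding it.

\begin{definition}
A protocol is \emph{invariant} if $e(0)=0$ implies $e(t)=0$ for all $t\ge0$ and all delays. It is \emph{smooth} if, for step signals $z_i$ with fixed breakpoints, $x_i(t)$ is a $C^1$ function of $\xi_i$ and of the step values.
\end{definition}

In an invariant protocol, agents that agree must display the same message. The optimal smooth protocol turns out to have a simple form. For each coordinate $s$ there is a round $r_s$ in which every agent displays its own $s$th coordinate, and only the remaining capacity is used for relaying.

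\begin{definition}\label{Rinvdef}
$\Rinv$ is the least $R$ for which there are an ownership $o$ and rounds $r_1,\dots,r_n\in\{1,\dots,R\}$ with the following properties. The numbers $p_r=|\{s:r_s=r\}|$ are at most $l$, and the sources
\[
B_s=\{(j,r_s):\ j=o(s)\text{ or $j$ hears }o(s)\}
\]
are deliverable with capacities $c_r=l-p_r$.
\end{definition}

\begin{theorem}\label{stable}
The following statements hold, without any tameness assumption.
\begin{enumerate}
\item Every invariant protocol that settles at time $T$ has $T\ge d(b+\rho-1)$.
\item Every smooth invariant protocol that settles at time $T$ has $T\ge d\Rinv$.
\item For every $\varepsilon>0$, some linear invariant protocol settles at time $d\Rinv+\varepsilon$. It satisfies $\|e(t)\|\le K\|e(0)\|$, with $K$ independent of the delays.
\item $\Rinv\le\lceil2n/l\rceil+\rho-2\le2(b+\rho-1)$. If $\rho=1$, then $\Rinv=b$.
\end{enumerate}
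\end{theorem}
\begin{proof}
\emph{Part 1.} Suppose that $T<d(b+\rho-1)$. By Lemma \ref{rounds}(a), with idle rounds added if necessary, $F=F_\tau$ is computed in $(b-1)+(\rho-1)$ rounds. By invariance, on the unanimous state $v$ all agents send the same message $D_r(v)$ in round $r$. Since $l(b-1)<n$, Lemma \ref{degree} gives $v\ne v'$ with $D_r(v)=D_r(v')$ for all $r\le b-1$.

Consider any initial state in $\{v,v'\}^N$. By induction on $r\le b-1$, each agent has heard the same messages as in the unanimous execution with its own initial state. It therefore sends $D_r(v)$ in round $r$.

Now compare two such initial states that differ only at agent $i$. In round $b-1+j$, only agents within distance $j-1$ from $i$ can send different messages. Some agent $k$ has $\dist(i,k)\ge\rho$. Since $j\le\rho-1$, this agent hears the same messages in both executions, so $F$ takes the same value on both states. Changing one agent at a time, as in \cite{flp}, gives $F(v,\dots,v)=F(v',\dots,v')$. This contradicts Definition \ref{settle}.

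\emph{Part 2.} Take the algorithm of Lemma \ref{rounds}(a), with $R=\lfloor T/d\rfloor$. The $C^1$ map $v\mapsto F_\tau(v,\dots,v)$ has an open image. By Sard's theorem, its derivative is invertible at some $v_0$. Differentiate all maps of the algorithm along the execution from $(v_0,\dots,v_0)$. This gives a linear $R$-round algorithm. It computes a linear map $F$ that is injective on the unanimous states, and on the unanimous state $v$ every agent sends the same message $D_rv$ in round $r$.

Let $E_r$ be the span of the rows of $D_1,\dots,D_r$, with $E_0=0$. Write $m_i^r$ as $P_{ir}\xi_i$ plus a linear function of the messages heard earlier. Evaluation on the unanimous states shows that
\begin{equation}\label{rows}
\text{the rows of }P_{ir}-D_r\text{ lie in }E_{r-1}.
\end{equation}
By induction, the messages of round $r$ depend on each $\xi_j$ only through the linear forms in $E_r$.

Suppose that all forms in $E_R$ vanish at $v$. If $\xi_i=v$ and the other initial states are zero, then all messages are zero. An agent other than $i$ then outputs zero, so $F(\xi)=0$. Summing over $i$ gives $F(v,\dots,v)=0$, and hence $v=0$. Thus $\dim E_R=n$.

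For each $r$, select $p_r=\dim E_r-\dim E_{r-1}$ rows of $D_r$ that span $E_r$ modulo $E_{r-1}$. Use the $n$ selected rows as coordinates on $\RR^n$, and let $r_s$ be the round of the $s$th one. After an invertible row operation on the messages of round $r$, common to all agents, the other rows of $D_r$ lie in $E_{r-1}$.

Let $\pi_i^s$ be the number sent by agent $i$ in the $s$th selected row. By \eqref{rows}, each difference $\pi_i^s-\xi_i^s$ with $r_s=r$, and each of the other $l-p_r$ entries of $m_i^r$, is a linear function of the coordinates $\xi_i^{s'}$ with $r_{s'}<r$ and of the messages heard by $i$ before round $r$. This has two consequences.
\begin{itemize}
\item The map $\xi\mapsto\pi$ is triangular with unit diagonal when the coordinates are ordered by rounds. It is therefore invertible. It also fixes the unanimous states.
\item Agent $i$ can solve successively for its coordinates $\xi_i^s$. Hence the other $l-p_r$ entries of $m_i^r$ are linear functions of the numbers $\pi_i^s$ sent, and the messages heard, before round $r$. The output of $i$ is a linear function of $\pi_i$ and of the messages heard.
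\end{itemize}
We may thus regard $\pi$ as the input. Write $F=\sum_iA_i\pi_i$, and let $A_i^s$ be the $s$th column of $A_i$. Since the determinant is linear in each column,
\[
0\ne\det\sum_iA_i=\sum_{o}\det\big[A_{o(1)}^1\ \cdots\ A_{o(n)}^n\big],
\]
where $o$ ranges over all ownerships. Choose $o$ with a nonzero term. Put $\pi_{o(s)}^s=\theta_s$, and set all other $\pi_i^s$ to zero. The selected rows now reveal $\theta_s$ exactly to the nodes of $B_s$, and the other rows form a code with capacities $l-p_r$. Every output is an invertible linear function of $\theta$. Lemma \ref{code}(b) gives $R\ge\Rinv$.

\emph{Part 3.} Take the data of Definition \ref{Rinvdef}, and apply Lemma \ref{code}(a) with $\theta_s=\xi_{o(s)}^s$. Let $\Lambda_{ir}\theta$ be the coded message of $[i,r]$. It involves only symbols with $r_s<r$. In round $r$, let agent $i$ send
\[
m_i^r=\big((\xi_i^s)_{s:\,r_s=r},\ \Lambda_{ir}\theta-\Lambda_{ir}\xi_i\big)\in\RR^l .
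\]
The first part supplies the sources. An agent that hears $i$ already knows the coordinates $\xi_i^s$ with $r_s<r$, so it recovers $\Lambda_{ir}\theta$ from the second part. The code is therefore executed correctly, and every agent outputs $\theta$.

On a unanimous state the second part is zero, and all agents send the same messages. Their motions in Lemma \ref{rounds}(b) then coincide. Finally, $e(t)$ is a linear function of $\xi$ with bounded coefficients that do not depend on the delays, and it vanishes when $e(0)=0$. This gives the constant $K$.

\emph{Part 4.} Let an agent that attains the radius own all coordinates, and put $r_s=\lceil s/l\rceil$. If $\rho=1$, every agent knows every symbol after round $b$. Thus $\Rinv\le b\le\lceil2n/l\rceil-1$, and Parts 1 and 3 give $\Rinv=b$.

If $\rho\ge2$, route all symbols to an agent $k$ along one shortest path. Let the $j$th intermediate agent transmit the symbol $s$ in round $\lceil(n+s)/l\rceil+j-1$. This is later than $r_s$, because $n\ge l$. For $j=1$, the displayed and relayed symbols of round $r$ correspond to the integers $u\in\{1,\dots,2n\}$ with $\lceil u/l\rceil=r$, so there are at most $l$ of them. For $j\ge2$, the rounds are later than $b$ and have capacity $l$. The last round used is at most $\lceil2n/l\rceil+\rho-2$.
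\end{proof}

Consider now the disturbed agents
\begin{equation}\label{dist}
\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i+w_i ,
\end{equation}
where $w=(w_1,\dots,w_N)$ is locally square integrable. The performance variable is $e$ itself, whereas \cite{sharifi} uses a fractional power of it.

\begin{theorem}\label{robust}
For all $\varepsilon,\gamma>0$ there is a controller for \eqref{dist} with the following properties. For $w=0$ it is a linear invariant protocol that settles at time $T=d\Rinv+\varepsilon$. If $e(0)=0$, then for all disturbances, all delays and all $t_1\ge0$,
\[
\int_0^{t_1}\|e(t)\|^2dt\le\gamma^2\int_0^{t_1}\|w(t)\|^2dt .
\]
\end{theorem}
\begin{proof}
Agent $i$ keeps a reference $\hat x_i$ with $\hat x_i(0)=\xi_i$. On each period $I_j=[jT,(j+1)T]$, the reference follows the motion of Theorem \ref{stable}, Part 3. It uses $\hat x_i(jT)$ as the initial state and the averaged received signals as the messages. For a gain $\kappa>0$, take
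\[
u_i=\varphi_i(x_i)^{-1}\big[-f_i(x_i)+\dot{\hat x}_i-\kappa(x_i-\hat x_i)\big].
\]
The tracking error $\zeta=X-\hat X$ satisfies $\dot\zeta=-\kappa\zeta+w$ and $\zeta(0)=0$. For $w=0$ it vanishes. The agents then agree after the first period, and they keep agreeing by invariance.

For general $w$, put $\zeta_j=\max_{I_j}\|\zeta\|$ and $\zeta_{-1}=0$. Each message read during $I_j$ differs from the one intended by its sender by at most $\|C\|\zeta_j$. On $I_j$, the consensus error $\hat e$ of the references is a linear function of $\hat X(jT)$ and of these reading errors. Its coefficients are bounded independently of $j$, $\kappa$ and the delays. Without reading errors, $\hat e$ vanishes at the end of the period, and it vanishes throughout if $\hat e(jT)=0$. Hence there are constants $K_1,K_2$, independent of $j$, $\kappa$ and the delays, such that for $e(0)=0$
\[
\|\hat e(jT)\|\le K_1\zeta_{j-1},\qquad \|e(t)\|\le K_2(\zeta_{j-1}+\zeta_j)\quad(t\in I_j).
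\]

By causality we may assume that $w=0$ after $t_1$. In the norm of $L_2[0,\infty)$ we have $\|\zeta\|_2\le\|w\|_2/\kappa$ and $\|\dot\zeta\|_2\le2\|w\|_2$. Moreover,
\[
\zeta_j^2\le\frac1T\int_{I_j}\|\zeta\|^2dt+2\int_{I_j}\|\zeta\|\,\|\dot\zeta\|\,dt .
\]
Summing over $j$ gives
\[
\|e\|_2^2\le4TK_2^2\sum_j\zeta_j^2\le4TK_2^2\Big(\frac1{T\kappa^2}+\frac4\kappa\Big)\|w\|_2^2 .
\]
The coefficient is at most $\gamma^2$ when $\kappa$ is large.
\end{proof}

\begin{remark}
In these protocols, agents that start in agreement move together instead of resting. For $l<n$ this cannot be avoided. Suppose that all unanimous states stayed at rest, and take $v\ne v'$ with $Cv=Cv'$. A mixed initial state in $\{v,v'\}^N$ would produce the same received signals. It would also stay at rest, and consensus would fail.
\end{remark}

\section{Examples}\label{ex}
In this section the formulas are evaluated on three graphs. Table \ref{tab} lists the optimal times in units of $d$.

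\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Graph & Leaderless, $R^*$ & Best single leader, $\min_iR_i$\\
\hline
Complete graph & $\lceil n/(Nl)\rceil$ & $b$\\
Directed ring & $\max\{N-1,\ \lceil(N-1)n/(Nl)\rceil\}$ & $b+N-2$\\
Directed path & $b+N-2$ & $b+N-2$\\
\hline
\end{tabular}
\caption{Optimal settling times of tame protocols divided by $d$, with $b=\lceil n/l\rceil$.}\label{tab}
\end{table}

\emph{Complete graph.} The only constraint is that each agent owns at most $lR$ coordinates. This gives the first row, and Theorem \ref{stable} gives $\Rinv=b$. For $n=Nl$, the leaderless optimum is $d$, while a single leader or invariance raises it to $Nd$. Here $\sigma=N$, so the lower bound of Theorem \ref{explicit} is attained.

\emph{Directed path.} Only the first agent can be an owner. It must transmit every symbol within the first $R-N+2$ rounds, and pipelining shows that this suffices. Here $\sigma=1$, so the upper bound of Theorem \ref{explicit} is attained. In Definition \ref{Rinvdef} with $N\ge3$, the second agent must display $n$ coordinates and relay $n$ symbols within the first $R-N+3$ rounds. Thus $\Rinv=\lceil2n/l\rceil+N-3$, and the first bound in Part 4 of Theorem \ref{stable} is attained.

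\emph{Directed ring.} The leader-follower value is obtained as for the path. In the leaderless case, $R^*\ge\rho=N-1$. The partition into single agents gives $\sigma\le N/(N-1)$, and hence $R^*\ge(N-1)n/(Nl)$.

Conversely, let $R$ satisfy both bounds, and let agent $i$ own $\lfloor in/N\rfloor-\lfloor(i-1)n/N\rfloor$ coordinates. Suppose that a set $U$ of transmitters separates the sources of a nonempty set $J$ from $(k,R)$. Let $j\ge1$ be the smallest distance from an owner of a coordinate in $J$ to $k$. These owners lie among $N-j$ consecutive agents, so $|J|\le\lceil(N-j)n/N\rceil$. The nearest owner has $R-j+1$ paths to $(k,R)$ that share no transmitter, so $U$ has capacity at least $l(R-j+1)$. Since
\[
\frac{(N-j)n}{N}\le\frac{(N-j)\,lR}{N-1}\le l(R-j+1),
\]
Lemma \ref{cut} shows that the sources are deliverable. In particular, partial access costs no time on the ring as long as $n\le Nl$.

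The simulation in \cite{sharifi} uses a directed ring of four robots, each with two velocity states, and delays of at most $0.35$~s. Suppose that only one velocity is visible, so that $n=2$ and $l=1$. Then $R^*=3$ and $R_i=4$. Also $\Rinv=4$: the coordinates are displayed in rounds one and two, they have different owners, and both are relayed in rounds three and four. This matches the lower bound $b+\rho-1=4$. For $d=0.35$~s, the optimal times are therefore $1.05$~s for tame protocols, $1.4$~s with a leader, and $1.4$~s for invariant protocols. The estimate reported in \cite{sharifi} is $8.05$~s, for a static law without a clock.

\section{Conclusions}\label{conc}
This paper has determined the optimal settling time for consensus of fully actuated agents with partial access and arbitrarily varying bounded delays. Among tame continuous protocols that distinguish unanimous states, linear protocols with one leader for each coordinate are optimal in the limit. Invariance of the zero consensus error can multiply the time by $N$. Its cost has been found exactly for smooth protocols and within a factor of two for continuous ones. Two questions remain open. We do not know whether tameness can be removed from Theorem \ref{main}, or whether a nonsmooth invariant protocol can settle before $d\Rinv$. Bounded inputs and slowly varying delays are further topics for future work.

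\end{document}
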